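# Identifiability of Cyclic-Shift Kronecker Decompositions: Sharp Thresholds for Separating the Views

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclic-shift sparse Kronecker product decomposition (SKPD) writes a coefficient tensor as a sum of views, each of low Kronecker rank on its own grid of cells. The likelihood depends only on the sum. We ask when the sum determines the views. Suppose that cells have $d$ voxels, the factors are generic, and enough cells are active. Then two views are identifiable if and only if their total rank is less than $d$ and each rank is at most $d$ minus the largest overlap of cells from the two grids. The half-cell shift is therefore optimal. For any number of views we give a covering condition that is exact for equal ranks, and for arbitrary positive ranks with total at most $2d/3$. We also show that up to $d-1$ Kronecker products with distinct, unknown offsets are determined individually by their sum, and that $d-1$ is best possible. The views are locally Lipschitz functions of the sum. With more active cells, they can be computed by linear algebra.

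## 1 Introduction

Image regression is used to locate signal as well as to predict an outcome. SKPD (Wu and Feng, 2023) does this by writing the coefficient tensor as a sum of Kronecker products of location maps and small dictionaries. Huang, Chen and Zhang (2025) add a second such sum on a grid shifted by half a cell, so that a pattern cut by one grid can be represented on the other. Their error bound concerns the combined coefficient. To attribute a pattern to either view, one needs to know that no other pair of views has the same sum. To our knowledge, this question has not been studied.

On one grid, a Kronecker decomposition is a matrix factorization (Van Loan and Pitsianis, 1993). Its terms can be mixed by any invertible matrix, so a normalization is needed to select them. Cai, Chen and Xiao (2019) use orthogonality normalizations for Kronecker products of different block sizes. Li et al. (2020) separate low-rank components under different rearrangements, but their incoherence condition cannot hold for shifted grids in two or three dimensions (Remark 2).

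The closest methods come from blind channel identification. In one dimension, annihilating filters recover the rational span of a filter bank, and minimal bases describe the remaining ambiguity (Forney, 1975; Abed-Meraim, Loubaton and Moulines, 1997). Giannakis and Heath (2000) treat images with a single input. We borrow the annihilating filters. The main new step is to decide, in any dimension, when this span contains a cell-sized pattern besides the true dictionaries. The idea that shifts can remove rotational ambiguity appears, for a different model, in Harshman, Hong and Lundy (2003).

Section 2 gives the model and a recovery algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Model Setup

Consider real tensors of size $p_1d_1\times\cdots\times p_kd_k$. Put
$$p=\prod_i p_i,\qquad d=\prod_i d_i,\qquad Q=\prod_i\{0,\dots,d_i-1\}.$$
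Let $T_t$ be the cyclic shift by $t$, and fix a set $\mathcal T\subseteq Q$ of at least two offsets. The model is
$$\mathbf C=\sum_{r=1}^R T_{t_r}(\mathbf A_r\otimes\mathbf B_r)=\sum_{t\in\mathcal T}\mathbf C_t,\qquad t_r\in\mathcal T. \tag{1}$$
The *location map* $\mathbf A_r\in\mathbb R^{p_1\times\cdots\times p_k}$ is supported on a set $S_r$, and $\mathbf B_r\in\mathbb R^{d_1\times\cdots\times d_k}$ is a *dictionary*. The *view* $\mathbf C_t$ collects the $R_t$ terms with offset $t$. We call $R_t$ its rank and allow $R_t=0$. Thus $\mathcal T=Q$ describes completely unknown offsets.

The classifier of Huang et al. has two views of equal rank, with offsets $0$ and $(d_1/2,\dots,d_k/2)$. For an image $\mathbf X$ and covariates $\mathbf w$, it can be written as
$$\operatorname{logit}\Pr(y=1\mid\mathbf X,\mathbf w)=\langle\mathbf X,\mathbf C\rangle+\langle\mathbf w,\gamma\rangle .$$

We call (1) *identifiable* if every decomposition of $\mathbf C$ into at most $R$ terms with offsets in $\mathcal T$ has the same views. A competing decomposition may have arbitrary supports and may distribute its terms differently among the offsets.

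### 2.2 Polynomial Form of the Cyclic Shift

Identify finitely supported arrays on $\mathbb Z^k$ with $\mathcal P=\mathbb R[x_1^{\pm1},\dots,x_k^{\pm1}]$. Put
$$z_i=x_i^{d_i},\qquad \Lambda=\mathbb R[z_1^{\pm1},\dots,z_k^{\pm1}],\qquad I=(z_1^{p_1}-1,\dots,z_k^{p_k}-1).$$
Let $\mathcal P_t$ be the real span of the monomials $x^y$, $y\in t+Q$. For every $t$, these $d$ monomials form a basis of $\mathcal P$ over $\Lambda$.

Tensors are elements of $\mathcal P/I\mathcal P$. Writing $\equiv$ for equality modulo $I$, the model becomes
$$\mathbf C\equiv\sum_r a_rb_r,\qquad a_r=\sum_n(\mathbf A_r)_nz^n,\qquad b_r=x^{t_r}\sum_{y\in Q}(\mathbf B_r)_yx^y\in\mathcal P_{t_r}.$$

This form shows how views can be confounded. Suppose translates of dictionaries from views other than $t$ cancel outside $t+Q$. That is, suppose $g=\sum_{t_r\ne t}\lambda_rb_r$ lies in $\mathcal P_t$, with $\lambda_r\in\Lambda$. If $t_j=t$, the substitution
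$$b_j\mapsto b_j+\varepsilon g,\qquad a_r\mapsto a_r-\varepsilon\lambda_ra_j\quad(t_r\ne t) \tag{2}$$
leaves $\mathbf C$ unchanged.

### 2.3 A Recovery Algorithm

Let $H$ be the space of $\Lambda$-linear maps $h:\mathcal P\to\Lambda$ such that each $h(x^y)$, $y\in Q$, is a polynomial of degree at most $R$ in every $z_i$. These are filters spanning $R+1$ cells along each axis, and $\dim H=d(R+1)^k$.

**Algorithm 1 (Separation of the views).** The input is $\mathbf C$, $\mathcal T$ and $R$.

1. Compute $H_{\mathbf C}=\{h\in H:h(\mathbf C)\equiv0\}$.
2. For each $t\in\mathcal T$, compute a basis of $\{g\in\mathcal P_t:h(g)=0\text{ for all }h\in H_{\mathbf C}\}$.
3. With these bases as dictionaries, solve (1) for the location maps. Return the views.

Each step solves linear equations. Neither the supports nor the individual ranks are needed.

## 3 Theoretical Results

### 3.1 Key Assumptions

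Throughout, the dictionaries are *generic*: their entries are algebraically independent over $\mathbb Q$. This holds for almost every choice. "Almost every choice of location maps" refers to Lebesgue measure on $\prod_r\mathbb R^{S_r}$, with the dictionaries and supports fixed.

A *cell of view $t$* is a set $c=t+Q+(n_1d_1,\dots,n_kd_k)\subset\mathbb Z^k$ with $n\in\mathbb Z^k$. We write $R(c)=R_t$.

**(A1) Total rank.** $R<d$.

**(A2) Covering.** For every cell $c_0$ of a view in $\mathcal T$ and every finite family $\mathcal S$ of cells from the other views,
$$\Bigl|\bigcup_{c\in\mathcal S}c\setminus c_0\Bigr|\ \ge\ \sum_{c\in\mathcal S}R(c).$$

These are the two sharp conditions. The next two describe the range in which we prove them sufficient. Let $R_{(2)}$ be the second largest of the numbers $R_t$, $t\in\mathcal T$, counted with multiplicity, and let $R_{\min}$ be the smallest.

**(A3) Balance.** $R+R_{(2)}-R_{\min}\le d$.

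Given (A1), this is automatic for two views, for equal ranks, when all $R_t\le1$, and when $R\le2d/3$.

Let $s$ be the largest integer such that each $S_r$ has at least $s$ elements in some cyclic box with side lengths $p_i-R-1$. The box may depend on $r$.

**(A4) Active cells.** $s>R(d-1)$.

### 3.2 Identifiability of the Views

**Theorem 1 (Stable identifiability).** *Assume (A1)–(A4). For almost every choice of location maps there are $\eta,\kappa>0$ with the following property. Let $\mathbf C'=\sum_t\mathbf C'_t$ be any decomposition with at most $R$ terms and offsets in $\mathcal T$. If $\|\mathbf C'-\mathbf C\|_F\le\eta$, then it has exactly $R_t$ terms at each offset $t$, and*
$$\sum_{t\in\mathcal T}\|\mathbf C'_t-\mathbf C_t\|_F\le\kappa\,\|\mathbf C'-\mathbf C\|_F. \tag{3}$$
*In particular, (1) is identifiable.*

**Theorem 2 (Converse).** *Suppose $1\le R_t<d$ for all $t\in\mathcal T$, and $|S_r|\ge R_{t_r}$ for all $r$. If (A1) or (A2) fails, then for almost every choice of location maps, $\mathbf C$ has infinitely many decompositions with the same ranks and different views. They occur arbitrarily close to (1).*

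**Theorem 3 (Exact recovery).** *Assume (A1)–(A3) and $s\ge d(R+1)^k$. For almost every choice of location maps, Algorithm 1 returns the true ranks and views. It uses a number of arithmetic operations polynomial in $pd$.*

**Remark 1 (Estimation).** Fix the dimensions and a parameter as in Theorem 1. Suppose an estimator with at most $R$ terms and offsets in $\mathcal T$ satisfies $\|\widehat{\mathbf C}-\mathbf C\|_F=O_P(\epsilon_n)$, where $\epsilon_n\to0$. Then it has the correct offsets and ranks with probability tending to one, and it estimates every view at rate $\epsilon_n$. In the situation of Theorem 2, different views give the same distribution of the data.

**Remark 2 (Incoherence).** For $N\ge2$ components, Li et al. (2020, Theorem 2) require an incoherence below $1/(3N-2)$. Their incoherence is the largest spectral norm, in another view, of a tangent vector having spectral norm at most one in its own view. A single term of unit norm is such a vector. Another grid cuts its cell into at most $2^k$ pieces, so the term has rank at most $2^k$ in that view. The incoherence is therefore at least $2^{-k/2}$, and their condition fails whenever $k\le4$.

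### 3.3 Properties of the Cyclic-Shift Model

Both corollaries assume (A4) and hold for almost every choice of location maps.

**Corollary 1 (Two views).** *Let $\mathcal T=\{0,u\}$ and $1\le R_0,R_u<d$. Then (1) is identifiable if and only if*
$$R_0+R_u<d\qquad\text{and}\qquad \max(R_0,R_u)\le d-\prod_i\max(u_i,d_i-u_i).$$
*When all $d_i$ are even, the last bound is uniquely maximized by the half-cell shift, where it equals $(1-2^{-k})d$.*

**Corollary 2 (Many views).**

1. *Let $e_i$ divide $d_i$, let $\mathcal T=\{t\in Q:e_i\mid t_i\text{ for all }i\}$, and give every view the same rank, between $1$ and $d-1$. Then (1) is identifiable if and only if $R<d$.*
2. *Let $\mathcal T=Q$ and let $t_1,\dots,t_R$ be distinct. If $R\le d-1$, then $\mathbf C$ determines every offset and every product $\mathbf A_r\otimes\mathbf B_r$, up to their order. This fails for $R=d$.*

Thus distinct offsets remove the mixing ambiguity of ordinary SKPD, even when they differ by a single voxel.

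**Remark 3 (The number of active cells).** With full supports and distinct offsets, the terms have $R(p+d-1)$ free parameters and $\mathbf C$ has $pd$ entries. At $R=d-1$, identifiability therefore requires $p\ge R(d-1)$. Condition (A4) exceeds this count by one, apart from the margin of $R+1$ cells along each axis.

## 4 Examples

**The choice of shift.** The simulations of Huang et al. favor $4\times4$ cells on a $128\times128$ image. Here $d=16$ and $p_1=p_2=32$. With one term per view, (A4) asks for 31 active cells in each map, within a $29\times29$ box. With full supports it holds for every $R\le15$, because $(31-R)^2\ge256>15R$. Corollary 1 then gives the following exact limits, subject to a total rank of at most 15.

| Shift | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|---|
| Largest rank of either view | 4 | 7 | 8 | 10 | 12 |

Their equal-rank model is therefore identifiable up to rank 7 per view, and not at rank 8.

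**Checking pairs is not enough.** Take $6\times6$ cells, offsets $(0,0),(3,1),(3,5)$, and ranks $21,7,1$. The total rank is $29<36$, and every pair satisfies the inequalities of Corollary 1. Now take
$$c_0=[3,9)\times[-1,5),\qquad \mathcal S=\bigl\{[0,6)^2,\ [6,12)\times[0,6),\ [3,9)\times[1,7)\bigr\}.$$
The family covers 48 pixels outside $c_0$ and has total rank $21+21+7=49$. By Theorem 2, the three views are not identifiable.

## 5 Discussion and Conclusion

For generic factors and enough active cells, we have determined exactly when the two views of cyclic-shift SKPD can be separated. The same criterion settles any number of equal-rank views. It also justifies the half-cell shift: no other offset gives a larger range of identifiable ranks.

The results have four limits.

- We do not know whether (A3) can be removed. It matters only for three or more views with unequal ranks and $R>2d/3$.
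- Genericity is needed, since a constant image is a one-term member of every view. The constants in (3) depend on the parameter, and we do not bound them.
- Theorem 2 allows competitors with larger supports. A hard sparsity constraint may exclude them.
- Algorithm 1 is analyzed only for exact input.

## Supplementary Material

Let $K=\mathbb R(z_1,\dots,z_k)$. The basis $\{x^y:y\in Q\}$ identifies $\mathcal P$ with $\Lambda^d\subset K^d$. For $t\in Q$, the coordinates of any element of $\mathcal P_t$ are polynomials of degree at most one in each $z_i$. Exterior products are taken over $K$. Define
$$V=\operatorname{span}_K\{b_r\},\qquad V_{\mathcal U}=\operatorname{span}_K\{b_r:t_r\in\mathcal U\},$$
$$\mathcal B_t=\operatorname{span}_{\mathbb R}\{b_r:t_r=t\},\qquad \mathcal E_t=V\cap\mathcal P_t .$$
Sections S.1 and S.2 show that $\mathcal E_t=\mathcal B_t$, so that $V$ determines the dictionary space of each view. Sections S.3 and S.4 show that $\mathbf C$ determines $V$.

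### S.1 Relations among Generic Dictionaries

**Lemma 1.** *Let $\Phi_b:(\Lambda/I)^R\to\mathcal P/I\mathcal P$ send $(a_r)$ to $\sum_ra_rb_r$. If $R\le d$, the $b_r$ are independent over $K$ and $\Phi_b$ is injective. If $R\ge d$, then $\Phi_b$ is surjective.*

*Proof.* Form the $d\times R$ matrix with columns $b_r$. Each entry is a different dictionary entry times a monomial in $z$. Evaluate it at a point $\omega$ with $\omega_i^{p_i}=1$ for all $i$. Every minor is then a nonzero polynomial in the dictionary entries with algebraic coefficients, so it does not vanish. The discrete Fourier transform makes $\Phi_b$ block diagonal, with these matrices as its blocks. ∎

The next lemma differentiates a linear dependence that persists under perturbation. This device is familiar from spaces of matrices of bounded rank (Flanders, 1962).

**Lemma 2.** *Let $R<d$, $t\in Q$, and $g=\sum_r\lambda_rb_r\in\mathcal E_t$ with $\lambda_r\in K$.*

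1. *Every $\lambda_r$ belongs to $\Lambda$.*
2. *If $t_r=t$, then $\lambda_r\in\mathbb R$.*
3. *If $\lambda_r\ne0$, then $\dim\mathcal E_{t_r}\ge\dim\mathcal E_t$.*
4. *If $\dim\mathcal E_u\le\dim\mathcal E_t$, there is one monomial $z^n$ such that $\lambda_r\in\mathbb Rz^n$ for all $r$ with $t_r=u$.*

*Proof.* Put $\pi=b_1\wedge\cdots\wedge b_R$. The space $\mathcal E_t$ is the kernel of $f\mapsto f\wedge\pi$ on $\mathcal P_t$. The real matrix of this map has entries that are integer polynomials in the dictionary entries. Its rank is maximal at generic dictionaries, and hence constant nearby.

Fix $r$ and $\beta\in\mathcal P_{t_r}$, and let $\pi_\beta$ be $\pi$ with $b_r$ replaced by $\beta$. By constant rank, there is a smooth curve $g(\varepsilon)\in\mathcal P_t$ with
$$g(0)=g,\qquad g(\varepsilon)\wedge(\pi+\varepsilon\pi_\beta)=0 .$$
We have $g\wedge\pi_\beta=\lambda_rb_r\wedge\pi_\beta=-\lambda_r\beta\wedge\pi$. Differentiating at zero therefore gives $(g'(0)-\lambda_r\beta)\wedge\pi=0$, so $\lambda_r\beta\in\mathcal P_t+V$. With bars denoting images in $K^d/V$, we obtain
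$$\lambda_r\overline{\mathcal P}_{t_r}\subseteq\overline{\mathcal P}_t\qquad\text{for every }r. \tag{4}$$

Each $\overline{\mathcal P}_u$ has real dimension $d-\dim\mathcal E_u$. All these spaces generate the same finitely generated $\Lambda$-module $M=\overline{\mathcal P}$, which is nonzero because $R<d$. The Cayley–Hamilton theorem gives two facts about $\lambda\in K$.

- **(a)** If $\lambda M\subseteq M$, then $\lambda$ is integral over $\Lambda$. Since $\Lambda$ is integrally closed, $\lambda\in\Lambda$.
- **(b)** If $\lambda\overline{\mathcal P}_u\subseteq\overline{\mathcal P}_u$, then $\lambda$ is algebraic over $\mathbb R$, and so $\lambda\in\mathbb R$.

Parts 1 and 2 follow from (4) by (a) and (b). Part 3 follows by comparing dimensions in (4).

For part 4, let $t_r=u$ and $\lambda_r\ne0$. The hypothesis forces equality in (4), so $\lambda_rM=M$. By (a), $\lambda_r$ is a unit of $\Lambda$, that is, a real multiple of a monomial. The ratio of two such coefficients preserves $\overline{\mathcal P}_u$, so it is real by (b). ∎

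Part 2 and Lemma 1 give
$$\mathcal E_t=\mathcal B_t\oplus\bigl(V_{\mathcal T\setminus\{t\}}\cap\mathcal P_t\bigr). \tag{5}$$

### S.2 The Covering Condition

For a matrix whose nonzero entries are independent variables, a matching certifies full rank (Edmonds, 1967). This does not apply directly here, because translates of a dictionary repeat the same variables. We show that a minimal relation uses several cells from at most one view. The dimension comparison is in the spirit of the linear isoperimetric method (Bachoc, Serra and Zémor, 2018).

**Proposition 1.** *Under (A1)–(A3), $\mathcal E_t=\mathcal B_t$ for every $t\in\mathcal T$.*

*Proof.* Suppose not. By (5), there is a set $\mathcal U\subset\mathcal T$ with $V_{\mathcal U}\cap\mathcal P_t\ne0$ for some $t\in\mathcal T\setminus\mathcal U$. Choose $\mathcal U$ minimal under inclusion, fix such a $t$, and take
$$0\ne g=\sum_{t_r\in\mathcal U}\lambda_rb_r\in\mathcal P_t .$$
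By minimality, every $u\in\mathcal U$ has $R_u\ge1$ and $V_{\mathcal U\setminus\{u\}}\cap\mathcal P_u=0$. Applying (5) to the dictionaries of $\mathcal U$ gives
$$V_{\mathcal U}\cap\mathcal P_u=\mathcal B_u\qquad(u\in\mathcal U). \tag{6}$$
Let $u_0$ be a view of largest rank in $\mathcal U$.

*Step 1: each view other than $u_0$ contributes at most one cell to $g$.* There is nothing to prove if $\mathcal U=\{u_0\}$. Otherwise let $\rho$ be the largest rank in $\mathcal U\setminus\{u_0\}$, so that $1\le\rho\le R_{(2)}$.

Form an auxiliary generic system from the dictionaries of $\mathcal U$ and $\rho-1$ new dictionaries at offset $t$. By (A3), its total rank is at most
$$R-R_{\min}+R_{(2)}-1<d,$$
so Lemmas 1 and 2 apply to it. Denote its spaces by $\mathcal E'_u$. The new dictionaries and $g$ are independent, so $\dim\mathcal E'_t\ge\rho$.

Fix $u\in\mathcal U\setminus\{u_0\}$. If some element of $\mathcal E'_u$ has a nonzero coefficient on a new dictionary, Lemma 2(3) gives $\dim\mathcal E'_u\le\dim\mathcal E'_t$. If none does, then $\mathcal E'_u\subseteq V_{\mathcal U}$, and (6) gives
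$$\dim\mathcal E'_u=R_u\le\rho\le\dim\mathcal E'_t .$$
In both cases Lemma 2(4) applies to $g$. The coefficients from view $u$ are thus real multiples of a single monomial, which specifies one cell.

*Step 2: no such relation exists.* The coefficients from view $u_0$ are Laurent polynomials by Lemma 2(1). Hence $g$ is a nontrivial real combination of dictionaries placed on a finite family $\mathcal S$ of cells. This family has at most one cell from each view other than $u_0$.

Form a matrix $G$ with one column for each cell $c\in\mathcal S$ and each dictionary of its view. The column lists the values of that dictionary, placed on $c$, at the voxels outside $c_0=t+Q$. Since $g\in\mathcal P_t$, the columns are dependent.

By (A2) and Hall's marriage theorem, the columns can be matched to distinct voxels outside $c_0$, each lying in the cell of its column. Let $\Delta$ be the minor of $G$ on the matched rows, regarded as an integer polynomial in the dictionary entries.

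A variable from a view other than $u_0$ occurs at most once in $G$. Set these variables to one at matched positions and to zero elsewhere. Up to sign, $\Delta$ becomes the determinant on the columns of view $u_0$ and their matched rows. Cells of one view are disjoint, so this submatrix is block diagonal. Each block consists of $R_{u_0}$ distinct rows of the $d\times R_{u_0}$ matrix of dictionary variables. The product of the block determinants is a nonzero polynomial.

Thus $\Delta$ is not the zero polynomial, and it does not vanish at generic dictionaries. This contradicts the dependence of the columns. ∎

### S.3 Generic Location Maps

We use the standard dimension theory of semialgebraic sets (Bochnak, Coste and Roy, 1998). Closure preserves dimension, and semialgebraic maps do not increase it. A set with fibers of dimension at most $m$ over a base of dimension $n$ has dimension at most $m+n$.

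**Lemma 3.** *Let $\mathcal Q$ be a semialgebraic set of nonzero tuples $(q_1,\dots,q_R)$. The $q_r$ are vectors, of a common fixed length, of polynomials of degree at most $R+1$ in each $z_i$. If $\dim\mathcal Q<s$, then for almost every choice of location maps,*
$$\sum_ra_rq_r\not\equiv0\qquad\text{for all }q\in\mathcal Q .$$

*Proof.* Fix $q$ and a nonzero entry $f$ of some $q_r$. Choose a cyclic box with sides $p_i-R-1$ that contains at least $s$ elements of $S_r$. Let $\alpha\ne0$ be supported on these elements. After a cyclic translation, $\alpha$ is a polynomial of degree at most $p_i-R-2$ in $z_i$. Then $\alpha f$ is a nonzero polynomial of degree less than $p_i$ in each $z_i$, so $\alpha f\not\equiv0$.

The linear map $a\mapsto\sum_ra_rq_r \bmod I$ therefore has rank at least $s$. With $m=\sum_r|S_r|$, the set of pairs $(q,a)$ satisfying $\sum_ra_rq_r\equiv0$ has dimension at most $\dim\mathcal Q+m-s<m$. Its projection to the space of location maps is a null set. ∎

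### S.4 Proof of Theorem 1

*Step 1: two consequences of Lemma 3.* For $0\le\ell\le R$, consider all nonzero products $b'_1\wedge\cdots\wedge b'_\ell$ with each factor in some $\mathcal P_t$, $t\in\mathcal T$. The empty product is $1$. Normalize their real coefficient vectors to unit length, and let $\Pi_\ell$ be the closure of the resulting set.

Each factor may be taken on a unit sphere, so $\Pi_\ell$ is compact and semialgebraic of dimension at most $\ell(d-1)<s$. Apply Lemma 3 to the nonzero tuples $(\pi'\wedge b_r)_r$ with $\pi'\in\Pi_\ell$. For almost every $a$,
$$\pi'\in\Pi_\ell,\quad \pi'\wedge\mathbf C\equiv0\quad\Longrightarrow\quad\pi'\wedge b_r=0\ \text{ for all }r. \tag{7}$$

Next put $\pi=b_1\wedge\cdots\wedge b_R$, and let $\mathcal N$ be the space of tuples $\beta$ with $\beta_r\in\mathcal P_{t_r}$ orthogonal to $\mathcal B_{t_r}$. By Proposition 1, $(\pi\wedge\beta_r)_r\ne0$ whenever $0\ne\beta\in\mathcal N$. Also $\dim\mathcal N\le R(d-1)<s$. For almost every $a$, Lemma 3 gives
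$$\beta\in\mathcal N,\quad\sum_ra_r\,\pi\wedge\beta_r\equiv0\quad\Longrightarrow\quad\beta=0. \tag{8}$$

Fix $a$ satisfying (7) and (8). Then the linear map
$$D(\alpha,\beta)=\sum_r(\alpha_rb_r+a_r\beta_r)\bmod I$$
is injective on $(\Lambda/I)^R\times\mathcal N$. Indeed, if $D(\alpha,\beta)=0$, taking the exterior product with $\pi$ and using (8) gives $\beta=0$. Lemma 1 then gives $\alpha=0$.

*Step 2: competing dictionaries converge.* Suppose no constants $\eta,\kappa$ work. Then there are decompositions with sums $\mathbf C^{(n)}\to\mathbf C$, each of which has the wrong ranks or violates (3) with $\kappa=n$.

Pass to a subsequence with fixed numbers $R'_t$ of terms. Since $R'_t\le R<d$, we can rewrite each view with $R'_t$ orthonormal dictionaries, allowing zero location maps. After passing to a further subsequence, we may assume the following.

- Each dictionary $b_j^{(n)}$ converges to a limit $b_j^\infty$.
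- The dictionaries span a $K$-space of fixed dimension $\ell\le R$.
- The normalized exterior product $\pi^{(n)}$ of a maximal independent subset converges to some $\pi'\in\Pi_\ell$.

We have $\pi^{(n)}\wedge b_j^{(n)}=0$ for every $j$, and hence $\pi^{(n)}\wedge\mathbf C^{(n)}\equiv0$. In the limit, $\pi'\wedge b_j^\infty=0$ and $\pi'\wedge\mathbf C\equiv0$.

By (7), the space $\{f\in K^d:\pi'\wedge f=0\}$ contains $V$. For a nonzero exterior vector of degree $\ell$, this space has dimension at most $\ell$. Thus $\ell=R$, the space equals $V$, and $\sum_tR'_t=R$.

By Proposition 1, the limiting dictionaries at offset $t$ lie in $\mathcal B_t$. They are orthonormal, so $R'_t\le R_t$. Hence $R'_t=R_t$ for every $t$, and the competing dictionary spaces converge to the spaces $\mathcal B_t$.

*Step 3: the local bound.* For large $n$, change basis within each view so that the competing dictionaries are $b_r+\beta_r^{(n)}$, with $\beta^{(n)}\in\mathcal N$ tending to zero. Since $\Phi_b$ is injective, the corresponding location maps are $a_r+\alpha_r^{(n)}$ with $\alpha^{(n)}\to0$.

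Put $\delta_n=\|(\alpha^{(n)},\beta^{(n)})\|$. Then
$$\mathbf C^{(n)}-\mathbf C=D(\alpha^{(n)},\beta^{(n)})+O(\delta_n^2),\qquad \sum_t\|\mathbf C_t^{(n)}-\mathbf C_t\|_F=O(\delta_n).$$
Injectivity of $D$ gives $\|\mathbf C^{(n)}-\mathbf C\|_F\ge c\,\delta_n$ for some $c>0$ and all large $n$. So the ranks are correct and (3) holds along the subsequence with a fixed constant. This is a contradiction. ∎

### S.5 Proof of Theorem 2

Since $|S_r|\ge R_{t_r}$, the supports within each view have distinct representatives. The location maps within each view are therefore independent for almost every choice. For independent location maps, the blocks of $\mathbf C_t$ span exactly $\mathcal B_t$. It thus suffices to vary $\mathcal B_t$ while preserving $\mathbf C$ and this independence.

Suppose first that $R<d$ and (A2) fails. Translate the violating configuration so that $c_0=t+Q$. The dictionaries placed on $\mathcal S$ outnumber the voxels they cover outside $c_0$, so a nontrivial combination of them vanishes there. This gives $g=\sum_{t_r\ne t}\lambda_rb_r\in\mathcal P_t$, with $\lambda_r\in\Lambda$ not all zero. By Lemma 1, $g\notin\mathcal B_t$. Substitution (2) preserves $\mathbf C$ and the location maps of view $t$. It gives a different dictionary space for each $\varepsilon$.

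Suppose now that $R\ge d$. Choose a term $j$ and $g\in\mathcal P_{t_j}\setminus\mathcal B_{t_j}$, and replace $b_j$ by $b_j+\varepsilon g$. By Lemma 1, $\Phi_b$ is surjective. For small $\varepsilon$ we can therefore represent $\mathbf C$ with the new dictionaries and with location maps $a(\varepsilon)\to a$. These maps remain independent within each view, and the dictionary spaces again differ. ∎

### S.6 Proof of Theorem 3

Apply Lemma 3 to the nonzero tuples $(h(b_r))_r$, with $h$ on the unit sphere of $H$. This family has dimension less than $d(R+1)^k\le s$. For almost every $a$, it follows that
$$H_{\mathbf C}=\{h\in H:h(b_r)=0\text{ for all }r\}.$$
Extended $K$-linearly, every element of this space vanishes on $V$. The space also contains all coordinates of the map $f\mapsto b_1\wedge\cdots\wedge b_R\wedge f$, whose kernel is $V$.

Step 2 of the algorithm therefore computes $\mathcal E_t$, which equals $\mathcal B_t$ by Proposition 1. Step 3 has a unique solution by Lemma 1. Since $\dim H\le s\le p$, all the linear systems have size polynomial in $pd$. ∎

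### S.7 Proofs of the Corollaries

In every case (A1) implies (A3). By Theorems 1 and 2, it remains to evaluate (A2).

*Corollary 1.* The cells of the other view are disjoint, so (A2) reduces to families with one cell. Along axis $i$, overlapping cells of the two views share $u_i$ or $d_i-u_i$ positions. Their largest overlap is therefore $\prod_i\max(u_i,d_i-u_i)$, which gives the stated bound. For even $d_i$, each factor is uniquely minimized at $u_i=d_i/2$. ∎

*Corollary 2.* Put $e=\prod_ie_i$, taking all $e_i=1$ in part 2. In part 1 there are $d/e$ views, so $R<d$ implies $R_t<e$. In part 2, $R_t\le1=e$. It suffices to prove (A2) when all $R_t\le e$.

Translate so that $c_0=Q$. Every other cell is $Q+v$, with $v\ne0$ and $e_i\mid v_i$. Assign to it the block $\prod_iJ_i$, where
$$J_i=\begin{cases}\{v_i+d_i-e_i,\dots,v_i+d_i-1\},&v_i>0,\\ \{v_i,\dots,v_i+e_i-1\},&v_i\le0.\end{cases}$$
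This block has $e$ voxels, lies in $Q+v$, and is disjoint from $Q$. Different values of $v_i$ give disjoint intervals, so different cells receive disjoint blocks. Any family $\mathcal S$ therefore covers at least $e|\mathcal S|\ge\sum_{c\in\mathcal S}R(c)$ voxels outside $c_0$. ∎
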